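\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ii}{\mathbb{I}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\tW}{\widetilde W}

\begin{document}
\title[A short proof of the MDP for the chi-square statistic]
{A short proof of the moderate deviation principle for the chi-square statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the moderate deviation principle of Yu and Miao
for the Pearson chi-square statistic on a growing alphabet. The proof also
weakens the hypotheses: the speed need only tend to infinity more slowly than
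the number of cells and the smallest expected cell count.
\end{abstract}

\keywords{Pearson chi-square statistic, moderate deviations, martingale.}
\subjclass[2020]{60F10, 60G42, 62G20}
\maketitle

\section{Introduction}

Pearson's goodness-of-fit test \cite{Pearson} is classically calibrated by a
limit theorem in which the alphabet stays fixed. When the alphabet grows with
the sample and the significance level is small, one needs instead the tail
behavior of the statistic in a triangular array.

The array is as follows. In row $n$, the observations
$X_{1,n},\dots,X_{n,n}$ are drawn independently from a distribution $p_n$ on
$\{1,\dots,m_n\}$, and $p_{\min}:=\min_i p_n(i)>0$. Pearson's statistic is
\begin{equation}\label{chi}
\chi_n^2=n\sum_{i=1}^{m_n}\frac{(\hat p_n(i)-p_n(i))^2}{p_n(i)},
\qquad
\hat p_n(i)=\frac1n\sum_{k=1}^n\ii\{X_{k,n}=i\}.
\end{equation}

Central limit theorems for \eqref{chi} with $m_n\to\infty$ go back to Tumanyan
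\cite{Tumanyan}, Holst \cite{Holst} and Morris \cite{Morris}. Rempa{\l}a and
Weso{\l}owski \cite{RW} described the transition between Gaussian and Poisson
limits, treating the Gaussian case by a martingale method. Kallenberg
\cite{Kallenberg} studied moderate and large deviations under restrictions on
the growth of $m_n$. Using Poissonization and cumulants, Mirakhmedov
\cite{Mir20,Mir22} obtained asymptotic equivalence with the normal tail. When
$np_{\min}$ is bounded away from zero and $p_{\max}:=\max_i p_n(i)\to0$, his
result covers standardized deviations of size
$o(\min\{m_n^{1/6},p_{\max}^{-1/4}\})$; see \cite[Corollary 4.1]{Mir22}. The
work closest to ours is that of Yu and Miao \cite[Theorem 2.1]{YM}, who
obtained the moderate deviation principle with speed $b_n^2$ for nonuniform
$p_n$, assuming
\begin{equation}\label{old}
\frac{b_n^2}{\log n}\to\infty,\qquad
\frac{m_n}{b_n^2}\to\infty,\qquad
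\frac{nm_np_{\min}^2}{b_n^4}\to\infty.
\end{equation}
They split off a linear term, truncate the increments of the remaining
martingale, and apply a large deviation theorem of Puhalskii \cite{Puh}. Its
hypotheses are checked with Hoeffding's inequality and the inequality of
Houdr\'e and Reynaud-Bouret \cite{HR} for degenerate $U$-statistics.

The purpose of this note is to give a proof that needs none of these tools. As
in \cite{RW,YM}, we reveal the observations one at a time. The point is that
the conditional variance of the resulting martingale is, up to scaling and a
negligible error, the chi-square statistic of the observations already seen.
So, while the martingale stays in a wide interval, its conditional variance is
nearly deterministic and its next increment is automatically small. This
determines its exponential moments, which in turn show that it is very unlikely
to leave the interval.

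The other ingredients are standard. Expanding a squared Euclidean norm along a
martingale is a familiar way to bound its moments (see, for example,
\cite[Section 4.4]{Oliveira}), and the variance relation above is a discrete
form of the one satisfied by a squared Bessel process. Modifying a martingale
with auxiliary independent increments to regularize its variance is a device
from the martingale central limit theorem; compare Bolthausen
\cite{Bolthausen}. We pass from exponential moments to tails by the
G\"artner--Ellis argument, which we include.

\section{Main results}

We prove the theorem of Yu and Miao in the following stronger form.

\begin{thm}\label{main}
Let $\chi_n^2$ be given by \eqref{chi}, and let $b_n$ be positive numbers with
\begin{equation}\label{con}
b_n\to\infty,\qquad
\frac{m_n}{b_n^2}\to\infty,\qquad
\frac{np_{\min}}{b_n^2}\to\infty.
\end{equation}
Then, for every $r>0$,
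\begin{equation}\label{mdp}
\lim_{n\to\infty}\frac1{b_n^2}\log
\pp\left(\frac{\chi_n^2-\ee\chi_n^2}{b_n\sqrt{2m_n}}>r\right)=-\frac{r^2}{2}.
\end{equation}
The same limit holds with ``$>r$'' replaced by ``$<-r$''.
\end{thm}

\begin{rem}
Condition \eqref{old} implies \eqref{con}. Indeed, it forces $b_n\to\infty$,
and $m_np_{\min}\le1$ gives
\[
\frac{np_{\min}}{b_n^2}\ge b_n^2\cdot\frac{nm_np_{\min}^2}{b_n^4}.
\]
Thus Theorem \ref{main} contains \cite[Theorem 2.1]{YM}. It also allows $p_n$
to be uniform and $b_n$ to grow arbitrarily slowly.
\end{rem}

The next two examples revisit the power laws considered in \cite{YM}.

\begin{exa}
If $p_n(i)$ is proportional to $i^{-\alpha}$ with $0\le\alpha<1$, then
$p_{\min}$ is of order $1/m_n$. For $m_n=\lfloor\sqrt n\rfloor$, Theorem
\ref{main} applies whenever $b_n\to\infty$ and $b_n=o(n^{1/4})$, whereas
\eqref{old} requires $b_n/\sqrt{\log n}\to\infty$ and $b_n=o(n^{1/8})$.
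\end{exa}

\begin{exa}
If instead $\alpha>1$, then $p_{\min}$ is of order $m_n^{-\alpha}$. The last
condition in \eqref{con} becomes $m_n^{\alpha}b_n^2=o(n)$, while the last
condition in \eqref{old} becomes $m_n^{2\alpha-1}b_n^4=o(n)$.
\end{exa}

\section{Proofs of main results}

We use two textbook facts. The first is Doob's maximal inequality: if
$Y_0,\dots,Y_n$ is a nonnegative submartingale and $y>0$, then
$\pp(\max_kY_k\ge y)\le \ee Y_n/y$. The second is the simplest case of the
G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}.

\begin{lem}\label{GE}
Let $b=b_n\to\infty$, and let $Z_n$ be real random variables such that
$\log\ee e^{\theta bZ_n}=\theta^2b^2/2+o(b^2)$ for each $\theta\in\rr$. Then
\[
b^{-2}\log\pp(Z_n>rb)\to-r^2/2\qquad\text{for every }r>0.
\]
\end{lem}

\begin{proof}
Markov's inequality applied to $e^{rbZ_n}$ gives the upper bound. For the
lower bound, fix $\delta>0$ and put $\theta=r+\delta$ and
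$B=\{|Z_n-\theta b|<\delta b\}$. Then
\[
\ee\big(e^{\theta bZ_n}\ii_{B^c}\big)
\le\sum_{\pm}\ee\, e^{\theta bZ_n\pm\delta b(Z_n-\theta b)-\delta^2b^2}
=e^{(\theta^2-\delta^2)b^2/2+o(b^2)},
\]
which is negligible compared with $\ee e^{\theta bZ_n}$. Therefore
\[
\pp(Z_n>rb)\ge\pp(B)
\ge e^{-\theta(\theta+\delta)b^2}\ee\big(e^{\theta bZ_n}\ii_B\big)
=e^{-(\theta^2/2+\theta\delta)b^2+o(b^2)}.
\]
Let $n\to\infty$ and then $\delta\downarrow0$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{main}}]
We drop the index $n$ from $m_n$, $b_n$, $p_n$ and $X_{k,n}$. For a function
$f$ on $\{1,\dots,m\}$, put $\|f\|^2=\sum_ip(i)f(i)^2$. Let $G_1,\dots,G_n$ be
independent of each other and of the sample, with $G_k$ centered normal of
variance $2k/n^2$, and let $\FF_k=\sigma(X_l,G_l:l\le k)$.

\medskip
\emph{Step 1: the martingale.}
For $0\le k\le n$, let $N_k(i)=\sum_{l\le k}\ii\{X_l=i\}$ and
\[
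u_k(i)=\frac{N_k(i)}{p(i)}-k,\qquad
v(i)=\frac1{p(i)}-m,\qquad
W_k=\frac{\|u_k\|^2-k(m-1)}{n\sqrt{2m}}.
\]
Both $u_k$ and $v$ have mean zero under $p$. Since
$\|u_k\|^2=\sum_iN_k(i)^2/p(i)-k^2$, on the event $\{X_k=i\}$ we have
\begin{align*}
\|u_k\|^2-\|u_{k-1}\|^2&=\frac{2N_{k-1}(i)+1}{p(i)}-(2k-1)\\
&=2u_{k-1}(i)+v(i)+m-1.
\end{align*}
In other words,
\[
W_k-W_{k-1}=f_k(X_k),\qquad\text{where}\quad
f_k=\frac{2u_{k-1}+v}{n\sqrt{2m}}.
\]
The function $f_k$ is $\FF_{k-1}$-measurable and has mean zero under $p$, so
$(W_k)$ is a martingale with $W_0=0$. As $\|u_n\|^2=n\chi_n^2$, it follows that
$\ee\chi_n^2=m-1$ and $W_n=(\chi_n^2-\ee\chi_n^2)/\sqrt{2m}$.

\medskip
\emph{Step 2: one increment.}
Put $L=(b\sqrt m)^{1/2}$, so that $L/b\to\infty$ and $L/\sqrt m\to0$, and let
$A_k=\{|W_{k-1}|\le L\}$ for $1\le k\le n$. Fix $\theta\in\rr$. From now on,
all error terms are uniform in $k$ and in the sample point. On $A_k$, the
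definition of $W_{k-1}$ gives
\[
\left|\frac{\|u_{k-1}\|^2}{nm}-\frac kn\right|
\le\frac1n+\frac1m+\frac{\sqrt2\,L}{\sqrt m}=o(1).
\]
Also $\|v\|^2=\sum_i1/p(i)-m^2\le m/p_{\min}=o(nm)$. By the triangle
inequality for $\|\cdot\|$, we get on $A_k$
\[
n\|f_k\|^2=\frac{\|2u_{k-1}+v\|^2}{2nm}=\frac{2k}{n}+o(1),
\]
and hence, by \eqref{con},
\[
b^2\max_if_k(i)^2\le\frac{b^2\|f_k\|^2}{p_{\min}}
=O\left(\frac{b^2}{np_{\min}}\right)=o(1).
\]
We may therefore use $e^x=1+x+(1+o(1))x^2/2$ in each term of
$\sum_ip(i)e^{\theta bf_k(i)}$. The linear terms sum to zero, and so on $A_k$
\begin{equation}\label{step}
\begin{split}
\log\ee\big(e^{\theta bf_k(X_k)}\,\big|\,\FF_{k-1}\big)
&=\log\Big(1+(1+o(1))\frac{\theta^2b^2}{2}\|f_k\|^2\Big)\\
&=\frac{\theta^2b^2k}{n^2}+o\Big(\frac{b^2}{n}\Big).
\end{split}
\end{equation}

\medskip
\emph{Step 3: conclusion.}
Use $G_k$ as the $k$th increment whenever $A_k$ fails; that is, set
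\[
\tW_k=\sum_{l=1}^k\big(f_l(X_l)\ii_{A_l}+G_l\ii_{A_l^c}\big).
\]
This is a martingale, because $A_l\in\FF_{l-1}$. Since
$\log\ee e^{\theta bG_k}=\theta^2b^2k/n^2$, its increments satisfy the estimate
\eqref{step} on the whole probability space. Conditioning successively on
$\FF_{n-1},\dots,\FF_0$ gives
\begin{equation}\label{mgf}
\log\ee e^{\theta b\tW_n}
=\sum_{k=1}^n\frac{\theta^2b^2k}{n^2}+o(b^2)
=\frac{\theta^2b^2}{2}+o(b^2).
\end{equation}
By Lemma \ref{GE}, applied to $\tW_n$ and to $-\tW_n$,
\begin{equation}\label{tail}
\pp(\pm\tW_n>rb)=e^{-r^2b^2/2+o(b^2)}.
\end{equation}
Finally, $W$ and $\tW$ agree up to and including the first index $k$ at which
$|W_k|>L$, and they agree throughout if there is no such index. Doob's
inequality for the submartingales $e^{\pm b\tW_k}$, together with \eqref{mgf}
for $\theta=\pm1$, thus yields
\begin{align*}
\pp(W_n\ne\tW_n)&\le\pp\Big(\max_{k\le n}|\tW_k|>L\Big)\\
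&\le e^{-bL}\big(\ee e^{b\tW_n}+\ee e^{-b\tW_n}\big)=e^{-bL+O(b^2)}.
\end{align*}
As $L/b\to\infty$, this is negligible compared with \eqref{tail}. Hence
\eqref{tail} holds with $W_n$ in place of $\tW_n$, which proves \eqref{mdp} and
its lower-tail counterpart.
\end{proof}

\end{document}
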